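# Nothing Left to Correct: A Short Proof of Uniqueness for Self-correction in Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## Abstract

Crowd workers can repair many of their slips if they are shown a reference answer and given a second chance. The payment must then reward an honest first attempt as well as an honest revision. Shah and Zhou (2016) determined the smallest slack with which this can be done under a no-free-lunch axiom, and showed that exactly one mechanism attains it. We give a short, self-contained proof of this result, for every number of questions, every size of the gold standard and every threshold. The proof subtracts the candidate mechanism from an arbitrary one and examines a single extremal point where the difference is nonzero. There the incentives require an affine function to be non-negative, then non-positive, then non-negative again, which forces it to vanish.

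## 1. Introduction

Many of the labels used in machine learning come from paid crowd workers, and many errors in these labels are slips that the worker would notice on a second look. Shah & Zhou (2016) proposed an interface that offers this second look. The worker answers a set of questions, learns where she disagrees with a noisy reference, and may revise those answers.

The interface makes payment delicate. If a correct revision pays too well, the worker gains by provoking a disagreement. If it pays too poorly, she gains by guessing the reference instead of reporting her opinion. The main result of Shah and Zhou resolves this tension. Under a no-free-lunch axiom, there is a smallest margin of confidence beyond which honest first answers can be guaranteed, and at this margin a certain multiplicative mechanism is the only one that works.

**Contributions of the paper.** We give a simpler proof of all three parts of this result: minimum slack, incentive compatibility and uniqueness (Theorems 3–5 of Shah & Zhou, 2016).

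The original proof first characterizes all incentive-compatible mechanisms for one question. It then obtains uniqueness from two further lemmas and four inductions. Two of these inductions convert identities for the expected payment into identities for the payment itself. The bound on the slack comes from rerunning the argument with an error term.

Our proof works with the *difference* between an arbitrary mechanism and the multiplicative one. At a suitably extremal point of its support, all the unwanted terms in the average over gold standards vanish, so no conversion is needed. What remains is a one-line induction and a comparison of three signs. The bound on the slack follows from the statement of uniqueness, and incentive compatibility follows from two inequalities, with no characterization of one-question mechanisms.

**Related literature.** The model, the mechanism and the theorems are due to Shah & Zhou (2016), whose proof is the only earlier one we know. We keep several of their ideas: testing beliefs at the boundary of the requirements, extending an identity from a box of beliefs, counting matches, padding with a constant evaluation, playing two first-stage inequalities against each other, and factorizing the expected payment. Everything we use is proved below.

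No-free-lunch characterizations of multiplicative mechanisms go back to Shah & Zhou (2015), where workers may skip questions. Variants treat approval voting (Shah et al., 2015) and hints (Han et al., 2018). Closest in spirit to this paper, Frongillo & Kash (2021) gave a short geometric derivation of the result on skipping. That setting has one stage and a sharp threshold, at which the worker must be indifferent. In the present setting the first stage has a margin, and so supplies only inequalities.

## 2. Problem formulation

We recall the model of Shah & Zhou (2016).

### 2.1. The task interface

A worker answers $N$ questions, each with options A and B. She then learns which of her answers differ from the reference. For each of these, she either retains her answer or copies the reference. Every question thus has an *evaluation* in
$$\Sigma=\{+M,-M,+R,-R,+C,-C\}.$$
The letter records a match, a retained answer or a copied answer. The sign records whether the final answer is correct.

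The gold standard is a uniformly random set $S\subseteq[N]=\{1,\dots,N\}$ of size $G$, hidden from the worker. For $y\in\Sigma^N$, let $y_S$ list the entries indexed by $S$ in their original order. A *mechanism* is a function $f:\Sigma^G\to[0,\mu]$ with $\max f=\mu>0$, and it pays $f(y_S)$. We do not assume that $f$ is symmetric.

### 2.2. Beliefs of the worker

For each question, the worker assigns probabilities $p_A$ and $p_B=1-p_A$ to the two options being correct, and probabilities $q_A$ and $q_B=1-q_A$ to their being the reference answer. If she answers A and the reference disagrees, her belief in A becomes $p'_{A|B}\in[0,p_A]$. The belief $p'_{B|A}\in[0,p_B]$ is defined in the same way. Beliefs are independent across questions. All values in these ranges are allowed, since the mechanism must serve partially rational workers as well as those who obey the law of total probability.

For a letter $X\in\{M,R,C\}$ and $t\in[0,1]$, the *lottery* $X(t)$ equals $+X$ with probability $t$ and $-X$ otherwise. We identify $X(1)$ with $+X$ and $X(0)$ with $-X$. As in equation (4) of Shah & Zhou (2016), a worker who answers A faces

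- $M(p_A)$ if the reference is A,
- $R(p'_{A|B})$ if the reference is B and she retains,
- $C(1-p'_{A|B})$ if the reference is B and she copies.

The lotteries for the answer B are symmetric. For any $\varphi:\Sigma^G\to\mathbb R$ and lotteries $u_1,\dots,u_N$, put
$$\bar\varphi(u_1,\dots,u_N)=\binom NG^{-1}\sum_{|S|=G}\mathbb E\,\varphi(Y_S),\tag{1}$$
where the $Y_j\sim u_j$ are independent. Then $\bar f$ is the expected payment, given the reference and the worker's actions. The function $\bar\varphi$ is affine in the parameter of each lottery.

### 2.3. Requirements

Fix a threshold $T\in[\frac12,1)$ and a slack $\xi\in[0,\frac12)$. The worker should follow two rules on every question.

- *First stage:* if she gives some option a probability above $\frac12+\xi$, she selects it.
- *Second stage:* after a mismatch, she retains her answer if her updated belief in it is above $1-T$, and copies if it is below $1-T$.

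A *plan* consists of her first-stage answers and her second-stage decisions, where the latter may depend on the entire reference. A plan is *compliant* if it follows both rules with probability one. A mechanism is *incentive compatible with slack $\xi$* if, for all beliefs, only compliant plans maximize the expected payment.

## 3. Two stages: One mechanism left standing

Throughout, $N\ge G\ge1$ and $T\in[\frac12,1)$ are arbitrary. The proofs are in Appendix A.

### 3.1. No mechanism without a margin

The reason for allowing a slack is Theorem 1 of Shah & Zhou (2016). The main result does not depend on it, but our argument gives it in a few lines.

**Proposition 1.** *If $T>\frac12$, no mechanism is incentive compatible with slack $0$.*

### 3.2. The smallest margin and its unique mechanism

**Definition 1 (No-free-lunch axiom).** *A mechanism $f$ satisfies no-free-lunch if it vanishes on $\{-M,-R,+C,-C\}^G$, except possibly at $(+C,\dots,+C)$.*

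Define
$$\xi_{\min}=\begin{cases}\dfrac{1-T}{2(1+T)}&\text{if }T\le\frac1{\sqrt2},\\[2ex] \dfrac{2-T-\sqrt{(5-T)(1-T)}}{2}&\text{if }T\ge\frac1{\sqrt2},\end{cases}\qquad a=\tfrac12-\xi_{\min},\qquad b=\tfrac12+\xi_{\min}.$$
The main result consists of the next three statements, which are Theorems 3, 4 and 5 of Shah & Zhou (2016). The first bounds the slack from below.

**Theorem 1.** *If $\xi<\xi_{\min}$, no mechanism satisfying no-free-lunch is incentive compatible with slack $\xi$.*

The bound is attained by the following mechanism.

> **Algorithm 1** (Shah & Zhou, 2016)
>
> - Assign the scores $\alpha(+M)=1$, $\alpha(+R)=\frac a{1-T}$, $\alpha(+C)=\frac aT$, and $\alpha(-M)=\alpha(-R)=\alpha(-C)=0$.
> - For $x\in\Sigma^G$, pay $\kappa\,\pi(x)$, where $\pi(x)=\prod_{j=1}^G\alpha(x_j)$ and $\kappa=\mu\big(\max\{1,\frac a{1-T}\}\big)^{-G}$.

**Theorem 2.** *Algorithm 1 is a mechanism that satisfies no-free-lunch and is incentive compatible with slack $\xi_{\min}$.*

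At this slack the designer has no other choice.

**Theorem 3.** *Every mechanism that satisfies no-free-lunch and is incentive compatible with slack $\xi_{\min}$ equals that of Algorithm 1.*

## 4. Discussions

The proofs of Theorems 1 and 3 use slightly less than the statements assume. They need only that *some* optimal plan is compliant, and they invoke the axiom only on evaluations that contain no match.

Like the original proofs, ours use the beliefs of partially rational workers. They do not address the different question of which mechanisms are available when only fully rational workers need to be served.

## References

Frongillo, R. M. and Kash, I. A. General truthfulness characterizations via convex analysis. *Games and Economic Behavior*, 130:636–662, 2021. arXiv:1211.3043.

Han, B., Yao, Q., Pan, Y., Tsang, I. W., Xiao, X., Yang, Q., and Sugiyama, M. Millionaire: A hint-guided approach for crowdsourcing. arXiv:1802.09172, 2018.

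Shah, N. B. and Zhou, D. Double or nothing: Multiplicative incentive mechanisms for crowdsourcing. In *NIPS*, 2015.

Shah, N. B. and Zhou, D. No oops, you won't do it again: Mechanisms for self-correction in crowdsourcing. In *ICML*, PMLR 48:1–10, 2016.

Shah, N. B., Zhou, D., and Peres, Y. Approval voting and incentives in crowdsourcing. In *ICML*, 2015.

## A. Proofs

We first record three comparisons that every incentive-compatible mechanism must respect, and observe that Algorithm 1 makes them tight.

### A.1. Necessary conditions for incentive compatibility

Fix a question $i$. A *context* $u$ assigns a lottery to every other question, and $(u;w)$ denotes this context with the lottery $w$ inserted at position $i$. The context is *confident* if all of its parameters exceed $\max\{T,\frac12+\xi\}$.

**Lemma 1.** *Let $f$ be incentive compatible with slack $\xi$, let $u$ be a confident context for any question $i$, and write $h(w)=\bar f(u;w)$. Then*
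$$h(R(1-T))=h(C(T)),\tag{2a}$$
$$h(M(\tfrac12-\xi))\le h(C(T)),\tag{2b}$$
$$h(M(\tfrac12+\xi))\ge\max\{h(C(1)),\ h(R(\tfrac12-\xi))\}.\tag{2c}$$

*Proof.* Consider a worker who is certain of every reference answer. On the questions other than $i$, choose her beliefs so that the rules force the context $u$:

- for $M(t)$, take $p_A=t$ and reference A;
- for $R(t)$, take $p_A=1$, reference B and $p'_{A|B}=t$;
- for $C(t)$, take $p_A=1$, reference B and $p'_{A|B}=1-t$.

On question $i$, use any row of the following table, where $p>\frac12+\xi$. Unspecified updated beliefs are $0$. The third row is admissible because $1-T\le\frac12<p$.

| $p_A$ | Reference | Updated belief | Compliance gives | A deviation gives |
|---|---|---|---|---|
| $1$ | B | $p'_{A\mid B}=s>1-T$ | $R(s)$ | $C(1-s)$, by copying |
| $1$ | B | $p'_{A\mid B}=s<1-T$ | $C(1-s)$ | $R(s)$, by retaining |
| $p$ | B | $p'_{A\mid B}=s<1-T$ | $C(1-s)$ | $M(1-p)$, by answering B |
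| $p$ | A | $p'_{B\mid A}=0$ | $M(p)$ | $C(1)$, by answering B and copying |
| $p$ | A | $p'_{B\mid A}=1-p$ | $M(p)$ | $R(1-p)$, by answering B and retaining |

In each row the rules determine all of her actions, so these actions are optimal. Hence $h$ is at least as large in the fourth column as in the fifth. Let $s\to1-T$ and $p\to\frac12+\xi$. The first two rows give (2a), the third gives (2b), and the last two give (2c). ∎

**The ties of Algorithm 1.** All that we need from the formula for $\xi_{\min}$ is
$$0<a<b=1-a\qquad\text{and}\qquad\max\Big\{\frac aT,\ \frac{a^2}{1-T}\Big\}=b.\tag{3}$$
To check this, note that the equations $z/T=1-z$ and $z^2/(1-T)=1-z$ have the positive roots
$$z_1=\frac T{1+T}<\frac12,\qquad z_2=\frac{\sqrt{(5-T)(1-T)}-(1-T)}2.$$
For $z>0$ their left sides increase and their right side decreases, so (3) holds with $\min\{z_1,z_2\}$ in place of $a$. Moreover, $z_1\le z_2$ exactly when $z_1^2/(1-T)\le1-z_1$, that is, when $2T^2\le1$. Thus $\min\{z_1,z_2\}=a$.

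Define the score of a lottery to be its expected score:
$$\alpha(M(t))=t,\qquad\alpha(R(t))=\frac{at}{1-T},\qquad\alpha(C(t))=\frac{at}T.$$
Let $L$ be whichever of $C(1)$ and $R(a)$ has the larger score, choosing either in case of a tie. By (3),
$$\alpha(M(a))=\alpha(R(1-T))=\alpha(C(T))=a,\qquad\alpha(M(b))=\alpha(L)=b.\tag{4}$$
Finally, independence gives
$$\bar\pi(u_1,\dots,u_N)=\binom NG^{-1}\sum_{|S|=G}\ \prod_{j\in S}\alpha(u_j).\tag{5}$$
In particular, lotteries of equal score are interchangeable in $\bar\pi$.

### A.2. Proof of Proposition 1: A margin is needed

Suppose such a mechanism exists, and apply Lemma 1 with $\xi=0$ in any confident context. Let $V$ be the common value in (2a). By (2b) and (2c), both $h(C(1))$ and $h(R(\frac12))$ are at most $V$. Since $T<1$ and $1-T<\frac12$, the affine functions $t\mapsto h(C(t))$ and $t\mapsto h(R(t))$ are therefore non-increasing. Hence $h(R(1))\le V\le h(C(0))$. The deviation in the first row of the table, with $s=1$, is then also optimal, a contradiction. ∎

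### A.3. Proof of Theorem 1: No smaller margin

We use Theorem 3, whose proof does not rely on this one. Suppose that $f$ satisfies no-free-lunch and is incentive compatible with slack $\xi<\xi_{\min}$. Increasing the slack only weakens the rules, so $f=\kappa\pi$ by Theorem 3. Apply (2b) with slack $\xi$ in the context $(+M,\dots,+M)$. By (5), $h(w)$ is strictly increasing in $\alpha(w)$. Thus $\frac12-\xi\le a$, which says that $\xi\ge\xi_{\min}$, a contradiction. ∎

### A.4. Proof of Theorem 2: Honesty wins against every reference

The payment is non-negative, and its maximum is $\mu$ because $a/T\le b<1$. It vanishes as soon as one answer is wrong, so no-free-lunch holds.

Consider one question. After a mismatch with updated belief $s$, retaining scores $as/(1-T)$ and copying scores $a(1-s)/T$. The first is strictly increasing in $s$, the second is strictly decreasing, and both equal $a$ at $s=1-T$. So whenever the second-stage rule prescribes an action, that action has the strictly higher score. The higher score $v(s)$ satisfies
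$$v(s)\ge a\quad\text{for all }s,\qquad\qquad v(s)\le\alpha(L)=b\quad\text{for }s\le a.$$

Suppose that the first-stage rule prescribes an answer, say A. Then $p_A>b$ and $p'_{B|A}\le p_B<a$. Answering A scores strictly more than answering B, whatever the reference is:
$$p_A>b\ge v(p'_{B|A})\quad\text{(reference A)},\qquad\qquad v(p'_{A|B})\ge a>p_B\quad\text{(reference B)}.$$

Now take any plan that is not compliant. Repair it by switching every forbidden first-stage answer and always taking a second-stage action of highest score. For every reference, no question's score decreases. Every score is now at least $a>0$, since a permitted first-stage answer has probability at least $a$. With positive probability, some score has strictly increased. By (5), the expected payment has strictly increased, so the original plan was not optimal. ∎

### A.5. Proof of Theorem 3: Nothing is left after subtracting

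Let $f$ be as in the theorem. Choose $c$ so that
$$d=f-c\,\pi$$
vanishes at $(+C,\dots,+C)$. It suffices to show that $d=0$, since $\max f=\mu$ then gives $c=\kappa$.

On vectors that contain a wrong answer we have $\pi=0$, and so $d=f\ge0$. By no-free-lunch and the choice of $c$, it follows that $d=0$ on $\{-R,+C,-C\}^G$.

For every question and every confident context $u$,
$$\bar d(u;R(1-T))=\bar d(u;C(T)),\tag{6a}$$
$$\bar d(u;M(a))\le\bar d(u;C(T)),\tag{6b}$$
$$\bar d(u;M(b))\ge\bar d(u;L).\tag{6c}$$
Indeed, $\bar f$ satisfies these relations by Lemma 1, and $\bar\pi$ satisfies them with equality by (4) and (5).

A function that is affine in each variable and vanishes on an open box vanishes everywhere. Hence, once the letters of a context are fixed, an *equality* such as (6a) extends from confident parameters to all parameters.

**Step 1: $\bar d$ vanishes when there are no matches.** Equation (6a), extended to all contexts, reads
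$$(1-T)\,\bar d(u;+R)=T\,\bar d(u;+C)+(1-T)\,\bar d(u;-C)-T\,\bar d(u;-R).$$
Since $\bar d=0$ on $\{-R,+C,-C\}^N$, induction on the number of entries equal to $+R$ gives $\bar d=0$ on $\{\pm R,\pm C\}^N$.

**Step 2: an extremal counterexample.** Suppose that $d\ne0$. Among the vectors $x$ with $d(x)\ne0$, consider those with the fewest matches (entries $\pm M$), say $m$. Among these, choose $x$ to end in the longest run of entries $+C$, say of length $k\ge0$. Pad it to
$$y=(x,+C,\dots,+C)\in\Sigma^N.$$
If $S$ contains the first $G-k$ positions, then $y_S=x$. Otherwise $y_S$ has at most $m$ matches and ends in at least $k+1$ entries $+C$, so $d(y_S)=0$. Thus $\bar d(y)$ is a positive multiple of $d(x)$, and
$$\bar d(y)\ne0.$$
By Step 1, $y$ has a match at some position $i$.

**Step 3: three signs.** Let $u$ be any confident context for question $i$ that has the same letters as $y$ at the other positions. It contains $m-1$ matches, and $d$ vanishes on all vectors with fewer than $m$ matches. The right sides of (6b) and (6c) are therefore zero.

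Also, $\bar d(u;-M)\ge0$. To see this, look at the sum (1). A term with $i\notin S$ has fewer than $m$ matches and is zero. A term with $i\in S$ contains a wrong answer and is non-negative.

The affine function $\ell(t)=\bar d(u;M(t))$ thus satisfies
$$\ell(0)\ge0,\qquad\ell(a)\le0,\qquad\ell(b)\ge0.$$
Since $0<a<b$, the value $\ell(a)$ is an average of $\ell(0)$ and $\ell(b)$ with positive weights. All three values are therefore zero, and $\ell$ vanishes identically.

In particular, $\bar d(u;y_i)=0$ for every confident $u$ with these letters. Extending this equality to all parameters gives $\bar d(y)=0$, which contradicts Step 2. Hence $d=0$. ∎
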